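# Local Extremal Types of Halfspace Depth along Almost Every Ray: Population and Empirical Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study halfspace depth through an affine window that moves out along a ray and whose transversal size is negligible compared with its distance to the origin. For an arbitrary probability measure on $\mathbb R^d$, $d\ge2$, and almost every ray, we prove that any nondegenerate limit is of Gumbel, Weibull or Fréchet type. Each type has an explicit formula involving one real index and, in the Weibull case, one integer. Neither the limit nor the speed of convergence has to be the same on different rays. Every limit in the list occurs, for some measure, on an open set of rays. Each of them determines the limit of the measure itself in the window. The empirical depth recovers it in probability when the sample size times the depth tends to infinity. The proof combines a mass-transport principle on the set of rays with a rigidity argument for Hessian metrics.

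## 1 Introduction

The halfspace depth of Tukey (1975),
$$HD(x,\mathbb P)=\inf\{\mathbb P(H):\ H\text{ a closed halfspace containing }x\},$$
is a natural multivariate substitute for the tail function. In dimension one, the division into heavy, light and bounded tails rests on the extremal types theorem. In its threshold form (Balkema and de Haan, 1974; Pickands, 1975), it says that a nondegenerate limit of rescaled tails must be $(1+\tau v)^{-1/\tau}$, up to scale.

Singha, Kratz and Vadlamani (2025) propose to identify multivariate tails by following $t\mapsto HD(t\theta,\mathbb P)$ along rays. They bound its decay under assumptions on $\mathbb P$, transfer the bounds to samples through Alexander (1987), and compare the observed curves with a list of model decays. Their Appendix C suggests that the geometry of the depth contours holds further information. Two questions underlie this programme. Which behaviours can the depth and its contours have near a ray? And what does such a behaviour imply about $\mathbb P$? The second question is delicate, because depth does not characterise distributions (Nagy, 2021).

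Earlier limit theory starts from assumptions on the measure. Einmahl, Li and Liu (2015) and He and Einmahl (2017) assume multivariate regular variation; Clémençon et al. (2026) discuss the limitations of its common tail index. The work closest to ours is that of Balkema and Embrechts (2007) on random vectors conditioned on remote halfspaces. Their Gauss-exponential and parabolic power models arise when one limit law serves for all halfspaces of small probability. These models, with their range of indices, are our Gumbel measure and our Weibull measures with $k=d-1$.

We answer both questions for *local* windows, those of transversal size $o(t)$ at distance $t$. We make no assumption on $\mathbb P$ and impose no relation between different rays. Along almost every ray, a nondegenerate limit belongs to an explicit list (Theorem 2.2). Each listed limit determines the rescaled measure (Theorem 2.3), and none can be removed from the list (Theorem 2.4). To our knowledge, the Fréchet limits and the Weibull limits with $k<d-1$ have not been identified before as limits of depth. As in dimension one, a limit need not exist. Wider windows, such as those used for regular variation, are not classified here.

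Like Balkema and Embrechts, we obtain symmetries of the limit from convergence of types. The main difficulty is that nothing is assumed about neighbouring rays. A density argument, in the spirit of the tangent measures of Preiss (1987), shows that they produce symmetries all the same. A mass-transport identity (compare Aldous and Lyons, 2007) then forces every invariant vector field to have a nilpotent derivative. This property identifies the limit through a computation related to Calabi (1958) and Donaldson (2005).

*Notation.* Put $m=d-1$, $\tau_+=\max(\tau,0)$, and write $y=(z,v)\in\mathbb R^m\times\mathbb R$. Let
$$G_\tau(v)=(1+\tau v)_+^{-1/\tau},\qquad \phi_\tau(r)=(e^{\tau r}-1)/\tau,$$
with $G_0(v)=e^{-v}$ and $\phi_0(r)=r$. For $\zeta\in\mathbb R^j$, let $q(\zeta)=\zeta_1+\frac12(\zeta_2^2+\dots+\zeta_j^2)$, with $q=0$ if $j=0$. An invertible affine map is *vertical* if it has the form $g(z,v)=(\bar g(z),\chi v+l(z))$ with $\chi>0$. We write $|\bar g|$ for the absolute Jacobian of $\bar g$.

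*Structure of the paper.* Section 2 states the population results and Section 3 their sample versions. Section 4 contains the proofs and Section 5 concludes. The Appendix states two classical results that we use.

## 2 Tail limits of halfspace depth

Consider $\theta\in S^{d-1}$ such that $HD(t\theta,\mathbb P)$ is positive for $t$ just below some $t^*\in(0,\infty]$ and tends to $0$ as $t\uparrow t^*$. A *window* along $\theta$ is a family of maps $A_t(z,v)=C_tz+a_tv\theta$, where $a_t>0$ and $C_t:\mathbb R^m\to\mathbb R^d$ is linear.

**Definition 2.1.** A lower semicontinuous quasi-concave function $h:\mathbb R^d\to[0,\infty]$ is a *local tail limit* along $\theta$ if, for some window with $\|C_t\|=o(t)$,
$$h_t(y):=\frac{HD(t\theta+A_ty,\mathbb P)}{HD(t\theta,\mathbb P)}\longrightarrow h(y)\quad\text{for almost every }y,\text{ as }t\uparrow t^*,\tag{1}$$
and $h$ is nondegenerate in the following sense.

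- (N1) Near the origin, $h$ is finite and continuous, and $v\mapsto h(0,v)$ is strictly decreasing.
- (N2) No set $\{h>c\}$ with $c>0$ contains a line.

Since depth is quasi-concave, semicontinuity and quasi-concavity only select a version of the limit. Two limits are *equivalent* if they differ by a linear vertical change of variables.

**Theorem 2.2.** *Let $\mathbb P$ be any probability measure on $\mathbb R^d$, $d\ge2$. For almost every $\theta\in S^{d-1}$, every local tail limit along $\theta$ is equivalent to one of the following.*

*Gumbel type ($\tau=0$):*
$$h(z,v)=\exp\left(-v-\tfrac12\|z\|^2\right).\tag{2}$$

*Weibull type ($\tau<0$), where $z=(\zeta,\eta)\in\mathbb R^{m-k}\times\mathbb R^k$, $0\le k\le m$ and $k\tau\ge-2$:*
$$h(z,v)=G_\tau\left(v+\tfrac12\|\eta\|^2\right)e^{-q(\zeta)}.\tag{3}$$

*Fréchet type ($\tau>0$), where $u=1+\tau v$:*
$$h(z,v)=u^{-1/\tau}e^{-q(z/u)}\,\mathbf 1\{u>0\}.\tag{4}$$

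We turn to the inverse problem. For $h$ in this list, a *tangent halfspace* is a closed halfspace that touches a contour at a point $y$ with $h(y)>0$, and on which $h\le h(y)$. We attach to $h$ a measure $\rho$ whose density on $\{h>0\}$ is proportional to
$$h\ \text{ in (2)},\qquad \left(1+\tau\left(v+\tfrac12\|\eta\|^2\right)\right)^{-1-k/2}h\ \text{ in (3)},\qquad u^{-d}h\ \text{ in (4)}.$$
When $k\tau=-2$, we instead lift a multiple of $e^{-q(\zeta)}dz$ to the surface $v+\frac12\|\eta\|^2=-1/\tau$. In every case $\rho$ is normalised so that the tangent halfspace at the origin has mass $1$.

**Theorem 2.3.** *Let $h$ be one of (2)–(4), and let the maps $A_t$ be invertible. Then (1) holds if and only if, on every tangent halfspace, the restrictions of the measures*
$$\rho_t=\mathbb P(t\theta+A_t\,\cdot\,)/HD(t\theta,\mathbb P)$$
*converge weakly to the restriction of $\rho$.*

**Theorem 2.4.** *Each function (2)–(4) is, for some $\mathbb P$, a local tail limit along every $\theta$ in a nonempty open subset of $S^{d-1}$.*

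**Remark 2.5.**

1. A single limiting contour tells whether the tail is heavy. For $\tau\le0$ the limiting regions are strictly convex, and for $\tau=0$ they are paraboloids. For $\tau>0$ their boundary contains a half-line. In the plane it consists of this half-line and an affine copy of the graph of $u\log u$.
2. The exceptional rays cannot be removed. For the uniform law on $[-1,1]^2$, the depth near $(1,1)$ is $(1-x_1)(1-x_2)/2$. Along the diagonal the limit is $(1-v)^2-z^2$ on the wedge $|z|<1-v$, which is not in the list.
3. Locality cannot be removed. Under regular variation, windows of size $t$ give limits that depend on the spectral measure (He and Einmahl, 2017, Proposition 2). Such limits need not determine that measure. The spherical Student law with two degrees of freedom and the product of its marginals both have depth asymptotic to $1/(2\|x\|^2)$.

## 3 Empirical halfspace depth

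Let $\mathbb P_n$ be the empirical measure of an i.i.d. sample from $\mathbb P$. In this section we assume that (1) holds along $\theta$ with $h$ one of (2)–(4). By Theorem 2.2, this covers almost every ray that has a local tail limit. Put $O=\{y:1+\tau_+v>0\}$.

**Theorem 3.1.** *If $t_n\to t^*$ from below and $nHD(t_n\theta,\mathbb P)\to\infty$, then for every compact $K\subset O$,*
$$\sup_{y\in K}\left|\frac{HD(t_n\theta+A_{t_n}y,\mathbb P_n)}{HD(t_n\theta,\mathbb P)}-h(y)\right|\to0\quad\text{in probability.}$$

The index can then be estimated without knowing the window, by the formula of Pickands (1975). Let $R_n(p)=\sup\{t:HD(t\theta,\mathbb P_n)\ge p\}$.

**Corollary 3.2.** *If $p_n\to0$ and $np_n\to\infty$, then*
$$\log_2\frac{R_n(p_n)-R_n(2p_n)}{R_n(2p_n)-R_n(4p_n)}\to\tau\quad\text{in probability.}$$

## 4 Proofs

### 4.1 Proofs of the population results

#### 4.1.1 Two lemmas

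For quasi-concave functions with values in $[0,\infty]$, $f_n\to f$ means convergence in standard Gaussian measure. Two lower semicontinuous quasi-concave functions that agree almost everywhere agree everywhere, since their sets $\{f>c\}$ are open and convex.

Let $\Sigma(f,y)$ be the covariance matrix, when it exists, of the probability density proportional to
$$w\mapsto\left(\min\{f(y+w),f(y-w),1\}-\tfrac12\right)_+.$$
If $g$ is an invertible affine map with linear part $M$, then
$$\Sigma(f,g(0))=M\,\Sigma(f\circ g,0)\,M^T.\tag{5}$$

**Lemma 4.1.** *Let $f_n\to f$ be quasi-concave, with $f$ lower semicontinuous and satisfying (N2), and let $y_n\to y$.*

*(a) If $f$ is continuous at $y$ and $f(y)<\sup f$, then $f_n(y_n)\to f(y)$.*

*(b) If $f(y)>1/2$, then $\Sigma(f_n,y_n)\to\Sigma(f,y)$, and this matrix is positive definite.*

*Proof.* For all but countably many $c$, the convex sets $\{f_n>c\}$ converge in measure to the open convex set $\{f>c\}$. If the latter is nonempty, they eventually contain any compact subset of it and avoid any compact set disjoint from its closure. This proves (a).

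In (b), the symmetric convex sets $\{w:f_n(y_n\pm w)>1/2\}$ eventually contain a fixed ball. They are uniformly bounded for large $n$. Otherwise $f\ge1/2$ almost everywhere on a cylinder around a line, contrary to (N2). Dominated convergence finishes the proof. $\Box$

We shall repeatedly use the following observation. If $D^2\varphi>0$ and $Y=(D^2\varphi)^{-1}\nabla b$ for a smooth function $b$, then $D^2\varphi\cdot DY=D^2b-\partial_YD^2\varphi$ is symmetric. Hence $DY$ is diagonalisable, and
$$\text{if }DY\text{ is nilpotent everywhere, then }Y\text{ is locally constant.}\tag{6}$$

**Lemma 4.2.** *Let $\varphi$ be smooth on a ball, with $D^2\varphi>0$. Suppose that all scalars formed by contracting $D^2\varphi$, its inverse $(\varphi^{ij})$ and their partial derivatives are constant. Suppose also that all vector fields so formed have nilpotent derivative. Then $\varphi$ is a quadratic polynomial.*

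*Proof.* Repeated indices are summed. Let $L=\log\det D^2\varphi$ and $V=(D^2\varphi)^{-1}\nabla L$, so that $V^j=-\partial_i\varphi^{ij}$. By (6), $V$ is constant. The scalar $\partial_VL=\partial_V^2\varphi$ is also constant, so
$$0=\partial_V^2L=-\operatorname{tr}\left[\left((D^2\varphi)^{-1}D^2\partial_V\varphi\right)^2\right].$$
Thus $D^2\partial_V\varphi=0$, which gives $D^2\varphi[V,V]=\partial_VL=0$. Hence $V=0$ and $L$ is constant.

The field $Y^a=\partial_b\varphi^{ij}\,\partial_i\partial_j\varphi^{ab}$ has zero divergence. Since $V=0$, this says
$$\partial_a\partial_b\varphi^{ij}\;\partial_i\partial_j\varphi^{ab}=0.$$
At any given point, choose linear coordinates in which $D^2\varphi=I$. There
$$\partial_a\partial_b\varphi^{ij}=-\varphi_{ijab}+\varphi_{iae}\varphi_{jbe}+\varphi_{ibe}\varphi_{jae},$$
which is unchanged when $(i,j)$ and $(a,b)$ are exchanged. The vanishing expression is therefore a sum of squares; it is the squared curvature norm of Donaldson (2005). So $(\varphi^{ij})$ is an affine function with constant determinant.

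Finally, if $S_0>0$ and $S_1$ are symmetric and $\det(S_0+sS_1)$ does not depend on $s$, then $S_1=0$. Hence $(\varphi^{ij})$ is constant. $\Box$

#### 4.1.2 Proof of Theorem 2.2

The bound $k\tau\ge-2$ is proved in Section 4.1.3 and is ignored here. Call $\theta$ *bad* if it has a local tail limit equivalent to none of (2)–(4). Suppose that the bad directions have positive outer measure. After a rotation, this remains true within $\{\theta_d>0\}$.

*Step 1: the profile along one ray.* Fix a bad $\theta$ and its limit $h$. By Lemma 4.1, (1) is uniform near the origin, $h(0)=1$, and $A_t$ is eventually invertible. Put $R(s)=\sup\{t:HD(t\theta,\mathbb P)\ge e^{-s}\}$.

By (N1), $HD(R(s)\theta,\mathbb P)\sim e^{-s}$. Inverting (1) on the axis $z=0$ shows that $(R(s+r)-R(s))/a_{R(s)}$ has a strictly increasing limit for small $|r|$. The ratios $a_{R(s+r)}/a_{R(s)}$ then have positive limits, so the convergence extends to all $r$. Moreover $a_t\sim a_{R(s)}$ and $t=R(s)+o(a_t)$ when $e^{-s}=HD(t\theta,\mathbb P)$. By (A1), after rescaling $v$ there is $\tau\in\mathbb R$ such that
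$$h(0,v)=G_\tau(v)\ \text{ near }0,\qquad a_t/t\to\tau_+.$$

*Step 2: turning rays into vertical lines.* The projective map $\pi(x)=(x_1,\dots,x_m,-1)/x_d$ sends $\{x_d>0\}$ onto $\{(\xi,\omega):\omega<0\}$. It preserves convexity and sends the ray $\theta$ into the vertical line over $\xi=(\theta_1,\dots,\theta_m)/\theta_d$. We call $\xi$ bad if $\theta$ is. Define the quasi-concave function $F=HD(\pi^{-1}(\cdot),\mathbb P)$ on $\{\omega<0\}$, with $F=0$ elsewhere.

With $\lambda_t(y)=(A_ty)_d/(t\theta_d)$ and $\tilde A_t=D\pi(t\theta)A_t$, we have
$$\pi(t\theta+A_ty)=\pi(t\theta)+\frac{\tilde A_ty}{1+\lambda_t(y)}.\tag{7}$$
The map $\tilde A_t$ is vertical. Since $\|C_t\|=o(t)$, its horizontal part tends to $0$ and $\lambda_t(y)\to\tau_+v$. Consequently
$$f_t:=\frac{F(\pi(t\theta)+\tilde A_t\,\cdot\,)}{HD(t\theta,\mathbb P)}\to f,\qquad f(y)=h\left(\frac y{1-\tau_+v}\right)\mathbf 1\{\tau_+v<1\}.\tag{8}$$
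In these coordinates the hyperplane $\{\omega=0\}$ is $\{\lambda_t=1\}$.

The function $f$ satisfies (N1). It also satisfies (N2): for $\tau>0$, a line in $\{f>c\}$ would be horizontal and would come from a line in $\{h>c\}$. Near $0$ we have $f(0,v)=G_\sigma(v)$, where $\sigma=-|\tau|$.

For small $v_0$, the point $(0,v_0)$ in the window at $t$ is the centre of the window at some $t'$, and $t'\to t^*$. Thus $f_{t'}=f_t\circ g_t/f_t(0,v_0)$ for a vertical map $g_t$ with $g_t(0)=(0,v_0)$. By (5) and Lemma 4.1(b), the maps $g_t$ have an invertible limit point $g$, and $f\circ g=f(0,v_0)f$.

The vertical maps that preserve the axis and multiply $f$ by a constant thus form a Lie group with uncountably many multipliers. It therefore contains a one-parameter group with
$$f\circ g^r=e^{-r}f,\qquad g^r(0,v)=(0,\phi_\sigma(r)+e^{\sigma r}v),\qquad r\in\mathbb R.\tag{9}$$
Together with quasi-concavity, this gives $f(0,v)=G_\sigma(v)$ for all $v$.

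*Step 3: symmetries from neighbouring rays.* We first replace the given windows by canonical ones. For an integer $n$, let $y_{n,\xi}$ be the highest point over $\xi$ at which $F\ge e^{-n}$. Let $\alpha_{n,\xi}$ be the affine map that sends $0$ to $y_{n,\xi}$ and whose linear part is the lower triangular Cholesky factor of $\Sigma(e^nF,y_{n,\xi})$. It is vertical, and it is Borel in $\xi$ on the Borel set where it is defined.

Put $f_{n,\xi}=e^nF\circ\alpha_{n,\xi}$. Let $\lambda_{n,\xi}$ be the linear form with $\{\lambda_{n,\xi}=1\}=\alpha_{n,\xi}^{-1}\{\omega=0\}$. By (5), (8) and Lemma 4.1(b), every bad $\xi$ belongs to the Borel set on which:

- the linear part of $\bar\alpha_{n,\xi}$ tends to $0$;
- the pair $(f_{n,\xi},\lambda_{n,\xi})$ converges modulo orthogonal transformations of $z$.

By the theorems of Egorov and Lusin, this Borel set is exhausted, up to a null set, by countably many compact sets on which both convergences are uniform and the limit is continuous. One of them, $E$, contains a bad point $\xi_0$ such that every set $E_j=\{\xi\in E:\|\xi-\xi_0\|\le1/j\}$ has positive measure.

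Let $(f,\lambda)$ represent the limit at $\xi_0$. It is the pair $(f,\tau_+v)$ of Step 2, written in coordinates where $\Sigma(f,0)=I$.

Since $E_j$ is compact, it has a neighbourhood $E_j^+$ with $\operatorname{vol}(E_j^+\setminus E_j)\le\operatorname{vol}(E_j)/j$. Choose $n_j\ge j$ such that $\bar\alpha_{n_j,\xi}$ maps the unit ball into $E_j^+$ for all $\xi\in E_j$. From now on we omit the index $n_j$. Composing the maps $\alpha_\xi$ with measurably chosen orthogonal transformations of $z$, we may assume that
$$(f_\xi,\lambda_\xi)\to(f,\lambda)\quad\text{uniformly over }\xi\in E_j,\text{ as }j\to\infty.$$

Let $\Gamma$ be the closed group of vertical maps that preserve both $f$ and the set $\{\lambda=1\}$. By (N1), we can choose $\varepsilon>0$ and a closed ball $B$ about $0\in\mathbb R^m$, of radius less than $1$, with the following properties. Near $B\times[-\varepsilon,\varepsilon]$, $f$ is continuous and exceeds $1/2$. For $z\in B$, we have $f(z,-\varepsilon)>1>f(z,\varepsilon)$.

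For $\xi\in E_j$ and $\xi'\in\bar\alpha_\xi(B)$, consider the transition map $g_{\xi\xi'}=\alpha_\xi^{-1}\alpha_{\xi'}$. For large $j$, Lemma 4.1(a) places its value at $0$ in $B\times[-\varepsilon,\varepsilon]$. Lemma 4.1(b) and (5) then give the first statement below. The second follows from $f_\xi\circ g_{\xi\xi'}=f_{\xi'}$ and the corresponding identity for the hyperplanes.

- (i) For large $j$, all these transition maps are defined and lie in one compact subset of the affine group.
- (ii) If also $\xi'\in E_j$, their distance to $\Gamma$ tends to $0$ uniformly as $j\to\infty$.

Fix $\xi'$. By (i), the points $\xi\in E_j$ with $\xi'\in\bar\alpha_\xi(B)$ lie in the image of a fixed ball under $\bar\alpha_{\xi'}$, and $|\bar\alpha_\xi|$ is comparable to $|\bar\alpha_{\xi'}|$. So the integral of $|\bar\alpha_\xi|^{-1}$ over these points is at most a constant $C$. Integrating over $\xi'\in E_j^+\setminus E_j$ gives
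$$\frac1{\operatorname{vol}(E_j)}\int_{E_j}\operatorname{vol}\{z\in B:\bar\alpha_\xi(z)\notin E_j\}\,d\xi\le\frac Cj.\tag{10}$$

Choose $\xi_j\in E_j$ at which the integrand tends to $0$. Every $z\in B$ is then a limit of points $z_j\in B$ with $\bar\alpha_{\xi_j}(z_j)\in E_j$. By (i) and (ii), some $g\in\Gamma$ has $\bar g(0)=z$. Hence the orbit $\Theta=\{\bar g(0):g\in\Gamma\}$ is open.

If $g\in\Gamma$ and $\bar g(0)=0$, then $g$ fixes the origin, because it preserves the profile of $f$ on the axis. By (5), $g$ is then orthogonal.

*Step 4: mass transport.* Call a vector field $Y$ on $\Theta$ *invariant* if $Y(\bar gz)=D\bar g\,Y(z)$ for all $g\in\Gamma$. Such a field is smooth. A field that satisfies this relation within a neighbourhood of $0$ extends to an invariant field on $\Theta$. We claim that
$$DY\text{ is nilpotent for every invariant field }Y.\tag{11}$$

Let $\kappa\ge0$ be continuous on $\Theta^2$, with $\kappa(\bar gz,\bar gz')|\bar g|=\kappa(z,z')$ for all $g\in\Gamma$. Suppose that $\kappa(0,\cdot)$ and $\kappa(\cdot,0)$ are supported in the interior of $B$, and extend them by $0$. Put
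$$I_j=\frac1{\operatorname{vol}(E_j)}\iint_{E_j^2}\frac{\kappa(0,\bar\alpha_\xi^{-1}\xi')}{|\bar\alpha_\xi|}\,d\xi\,d\xi'.$$
Integrating first in $\xi'$ and using (10) gives $I_j\to\int\kappa(0,z)\,dz$.

On the other hand, by (i), (ii) and the invariance of $\kappa$, the integrand equals
$$\frac{\kappa(\bar\alpha_{\xi'}^{-1}\xi,0)+o(1)}{|\bar\alpha_{\xi'}|}$$
uniformly wherever it is nonzero, and there $\bar\alpha_{\xi'}^{-1}\xi$ stays bounded. Integrating first in $\xi$ gives $\lim I_j\le\int\kappa(z,0)\,dz$. The same argument applies to the transposed kernel, so
$$\int\kappa(0,z)\,dz=\int\kappa(z,0)\,dz.\tag{12}$$

Take a continuous radial probability density $b$ with very small support. Set $\kappa(z,z')=b(\bar g^{-1}z')/|\bar g|$, where $g\in\Gamma$ and $\bar g(0)=z$. This is well defined because the stabiliser of $0$ is orthogonal. We have $\int\kappa(z,z')\,dz'=1$ for every $z$.

For small $s$, the map $T_s(z)=z+sY(z)$ commutes with $\Gamma$, since $\Gamma$ acts affinely. Its Jacobian is therefore the constant $\det(I+s\,DY(0))$. Identity (12) applies both to $\kappa$ and to $\kappa(T_sz,z')$. Their left sides equal $1$, and their right sides differ by this Jacobian. Hence $\det(I+s\,DY(0))=1$ for all small $s$, which proves (11).

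*Step 5: the contours have positive curvature.* We return to the coordinates of Step 2, which does not affect (11). Transporting the profile on the axis by $\Gamma$ gives
$$f(z,v)=G_\sigma\left(\frac{v+\psi(z)}{c(z)}\right),\qquad z\in\Theta.$$
The functions $\psi$ and $c>0$ are real analytic, because the orbit map has analytic local sections. For $g(z,v)=(\bar gz,\chi v+l(z))$ in $\Gamma$,
$$c\circ\bar g=\chi c,\qquad\psi\circ\bar g=\chi\psi-l.\tag{13}$$
The contour at level $e^{-r}$ is $v=-\psi_r(z)$, where $\psi_r=\psi-\phi_\sigma(r)c$. Thus $D^2\psi_r\ge0$ for all $r$.

We show that $D^2\psi>0$. By (13) it has constant rank; suppose its corank is $j\ge1$. Intersect the closure of $\{f>1\}$ with its tangent plane over $z$, and let $\mathcal F_z$ be the projection of this face to $\mathbb R^m$. Near $z$, this convex set is a fibre of the constant-rank map $\nabla\psi$. So it has dimension $j$, and $z$ lies in its relative interior. By (N2) it contains no line.

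On that relative interior consider the characteristic function of Vinberg (1963),
$$\Lambda(z')=\int\exp\Big(-\sup_{x\in\mathcal F_z}\langle w,x-z'\rangle\Big)dw,$$
where $w$ ranges over the dual of the direction space of $\mathcal F_z$. It is the Laplace transform of a nonzero absolutely continuous measure, so $D^2\Lambda>0$.

The field $Y(z)=(D^2\Lambda)^{-1}\nabla\Lambda(z)$ is invariant and tangent to the sets $\mathcal F_z$. By (11) and (6), it is locally constant along each of them. This gives $(\partial_Y-1)\nabla\Lambda=0$ on a relatively open set. By uniqueness of Laplace transforms, $(\langle w,Y\rangle-1)w=0$ on a set of positive measure, which is impossible. Hence $D^2\psi>0$.

*Step 6: identification of $f$.* We work near $z=0$. By (13), the field $N=(D^2\psi)^{-1}\nabla c$ is invariant. By (11) and (6), it is constant.

If $N=0$, then $c=1$ and $D^2\psi$ is invariant. Lemma 4.2 shows that $\psi$ is quadratic.

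Suppose that $N\ne0$. The invariant scalar $\nu=\partial_Nc/c=D^2\psi[N,N]/c$ is a positive constant. Choose coordinates $z=(z_1,z')$ with $N=\nu e_1$. Then $\partial_1c=c$ and $\nu\nabla\partial_1\psi=\nabla c$. Up to an affine term in $\psi$,
$$c=e^{z_1+\varphi(z')},\qquad\psi=c/\nu+p(z').$$

By (9), $c\circ\bar g^r=c$, and $\psi_r\circ\bar g^r-e^{\sigma r}\psi$ is affine. For small $r$ it follows that
$$\bar g^rN=(D^2\psi_r)^{-1}\nabla(e^{\sigma r}c)=\frac{e^{\sigma r}}{1/\nu-\phi_\sigma(r)}\,e_1.$$
The linear map $\bar g^r$ preserves $dc(0)$, so this vector equals $\nu e_1$. Therefore $\nu=-\sigma$, and in particular $\sigma<0$. Put $\beta=-1/\sigma$, so that $\psi_r=p+\beta e^{\sigma r}c$.

Taking a Schur complement gives $D^2p+\beta e^{\sigma r}c\,D^2\varphi\ge0$ for all $r$, strictly for $r=0$. So $p$ and $\varphi$ are convex, and the kernels of their Hessians meet only in $0$. Subtract from $p$ and $\varphi$ their affine Taylor parts at $0$. Since $\bar g^r$ fixes $e_1$, it acts linearly on $z'$, with
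$$\varphi\circ\bar g^r=\varphi,\qquad p\circ\bar g^r=e^{\sigma r}p.\tag{14}$$

Modulo $\ker D^2\varphi(0)$, the eigenvalues of this action have modulus $1$. Modulo $\ker D^2p(0)$, they have modulus $e^{\sigma r/2}$. The two kernels are therefore complementary. Write $z'=(x,\eta)$ with $x\in\ker D^2p(0)$ and $\eta\in\ker D^2\varphi(0)\cong\mathbb R^k$.

In suitable coordinates, $\bar g^r$ is orthogonal on $x$ and is $e^{\sigma r/2}$ times an orthogonal map on $\eta$. So (14) holds on a fixed product of small balls for all $r\ge0$. Let $r\to\infty$ along a sequence for which both orthogonal parts tend to the identity. We obtain $\varphi(x,\eta)=\varphi(x,0)$ and $p(x,0)=0$. Since $p\ge0$, also $\nabla p(x,0)=0$, and Taylor's formula in (14) gives
$$p(x,\eta)=\tfrac12\langle\eta,S(x)^{-1}\eta\rangle,\qquad S(x)>0.$$

By (13), $D^2p$ has constant rank $k$. The Schur complement of its $\eta$-block has entries $-\frac12\langle w,\partial_a\partial_bS\,w\rangle$, where $w=S^{-1}\eta$, and must vanish. Hence $S$ is affine in $x$.

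The group $\Gamma$ preserves $D^2\log c$, and hence its kernel. It therefore acts affinely on $x$, preserves $D^2\varphi$, and multiplies $\det S$ by constants. An invariant field $X(x)$ has a unique lift to $\ker dc\cap\ker D^2p$, namely
$$\tilde X=\left(-\partial_X\varphi,\ X,\ (\partial_XS)S^{-1}\eta\right).$$
This lift is invariant. Its derivative is block triangular, with diagonal blocks $0$, $DX$ and $(\partial_XS)S^{-1}$. By (11), these blocks are nilpotent.

Lemma 4.2 now shows that $\varphi$ is quadratic. For $X=(D^2\varphi)^{-1}\nabla\log\det S$ we also get
$$0=\operatorname{tr}\left[(\partial_XS)S^{-1}\right]=D^2\varphi[X,X].$$
So $\det S$ is constant. As at the end of Lemma 4.2, $S$ is then constant.

In both cases $\psi$ and $c$ are given near $0$ by explicit formulas that make sense on all of $\mathbb R^m$. By analyticity, the formulas hold on the component of $0$ in $\Theta$. For the same reason, the identity component of $\Gamma$ acts on $\mathbb R^m$ by isometries of the resulting Riemannian metric $D^2\psi/c$. An open orbit of a group of isometries is also closed, so $\Theta=\mathbb R^m$. Thus $f$ is equivalent to
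$$G_\sigma\left(v+\tfrac12\|\eta\|^2\right)e^{-q(\zeta)},$$
with $k=m$ if $N=0$, and with $k<m$ and $\sigma<0$ otherwise.

*Step 7: back to rays.* If $\tau\le0$, then $h=f$, so $h$ is equivalent to (2) or (3).

Let $\tau>0$. The $\Gamma$-invariant hyperplane $\{v=1/\tau\}$ contains the upper end of $\{f>0\}$ over $z=0$, and hence over every $z$. So $k=0$, and $f=(1-\tau v)_+^{1/\tau}e^{-q(z)}$ after a linear change of $z$. By (8), $h$ is given by (4) on $\{u>0\}$.

It remains to see that $h=0$ elsewhere. For $\varepsilon>0$, consider the cone generated by the open convex set $\{h>\varepsilon\}$ from the point $z=0$, $u=0$. It contains $\{u>0\}$. If $\{h>\varepsilon\}$ met $\{u\le0\}$, the cone would be $\mathbb R^d$, and its apex would belong to $\{h>\varepsilon\}$. This is impossible, since $h\to0$ as $u\downarrow0$ with $z_1>0$ fixed.

So $\xi_0$ is not bad, a contradiction. $\Box$

#### 4.1.3 Proof of Theorem 2.3 and of the bound $k\tau\ge-2$

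Regard (2) as the case $\tau=0$, $k=m$ of (3). We use the following facts, which are read off from the formulas and do not need the bound.

- The map $y\mapsto y/u$ on $O$ carries (4) and its tangent halfspaces to (3), with index $-\tau$ and $k=0$. It also matches the two measures $\rho$.
- For $\tau\le0$, the tangent halfspaces are the sets $\{\langle w,y\rangle\ge s\}$ that meet $\{h>0\}$ and have $w_d>0$, and also $w_1>0$ if $k<m$. The supremum of $h$ on them decays at least exponentially as $s\to\infty$.
- For a tangent halfspace $J$, the set $J\cap\{h>\varepsilon\}$ is relatively compact in $O$. Every point outside the closure of $\{h>\varepsilon\}$ is interior to a halfspace tangent at level $\varepsilon$.

For $\tau\le0$, the following *symmetries* multiply $h$ by constants and generate a group that is transitive on $\{h>0\}$:

- the translations of $\zeta_1$, and the shears of $\zeta$ that preserve $q$;
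- the shears $(\eta,v)\mapsto(\eta+a,\ v-\langle a,\eta\rangle-\frac12\|a\|^2)$;
- the dilations $(\eta,1+\tau v)\mapsto(\sqrt\delta\,\eta,\ \delta(1+\tau v))$, with multiplier $\delta^{-1/\tau}$. For $\tau=0$ they are replaced by translations of $v$.

*Step 1: masses of halfspaces.* Assume (1). We have $h_t=HD(\cdot,\rho_t)$, and $h_t\to h$ locally uniformly on $O$ by Lemma 4.1(a). By (A2), the measures $\rho_t$ are locally bounded on $O$.

Let $J$ be tangent at $y$, and let $\varepsilon<h(y)/2$. Take a closed box $Q\subset O$ whose interior contains the closure of $J\cap\{h>\varepsilon\}$. Eventually $h_t<2\varepsilon$ on $J\cap\partial Q$, and hence on $J\setminus Q$ by quasi-concavity. This last set is a union of $2d$ convex sets, so (A2) gives
$$\rho_t(J\setminus Q)\le4d(d+1)\varepsilon.\tag{15}$$

Let $\mu$ be a vague limit point of $\rho_t$ on $O$. From $\rho_t(J)\ge h_t(y)$ and (15) we get $\mu(J)\ge h(y)$.

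Conversely, choose halfspaces $J_t$ with $y\in\partial J_t$ and $\rho_t(J_t)\le h(y)+o(1)$. Then $h_t\le h(y)+o(1)$ on $J_t$. The contour is smooth at $y$, so $J_t\to J$ and $\mu(\operatorname{int}J)\le h(y)$. Moving $J$ parallel to itself yields
$$\mu(J)=\sup_Jh,\qquad\mu(\partial J)=0.\tag{16}$$

*Step 2: (16) determines $\mu$.* It suffices to treat $\tau\le0$. Fix the normal $w_0$ of a tangent halfspace and $s\in\mathbb R$. Apply (16) with the normals $w_0\pm\delta e_i$, for small $\delta$. It shows that $\|y\|$ has an exponential moment under $\mu$ on the union of the halfspaces $\{\langle w,y\rangle\ge s\}$ with $\|w-w_0\|<\delta/(2\sqrt d)$.

For these $w$, (16) determines $\int(\langle w,y\rangle-s)_+^{j+1}d\mu$ for every $j\ge0$. Differentiating $j$ times in $w$ determines all moments of the finite measure $(\langle w_0,y\rangle-s)_+\,\mu(dy)$. This measure has an exponential moment, so it is itself determined. Letting $s\to-\infty$ determines $\mu$.

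*Step 3: the bound and the form of $\mu$.* By uniqueness, each symmetry multiplies $\mu$ and $h$ by the same constant. Let $\tau<0$ and take a box of positive $\mu$-mass. Dilate it by a small $\delta$, and apply the shears with $\|a\|\le1$. This produces at least a constant times $\delta^{-k/2}$ disjoint sets, all within a fixed bounded set, each of mass proportional to $\delta^{-1/\tau}$. Letting $\delta\to0$ gives $-1/\tau\ge k/2$. This completes the proof of Theorem 2.2.

The measure $\rho$ of Section 2 has the same multipliers under the symmetries, and gives mass $1$ to the tangent halfspace at the origin. So it satisfies (16), and $\mu=\rho$. With (15), this proves the weak convergence in Theorem 2.3.

The converse implication follows from the next lemma, because $h$ is continuous outside a half-line.

**Lemma 4.3.** *Let finite measures $\mu_n$ converge vaguely to $\rho$ on $O$, with $\mu_n(J)\to\rho(J)$ for a dense set of tangent halfspaces $J$. If $y_n\to y$ and $h$ is continuous at $y$, then $HD(y_n,\mu_n)\to h(y)$.*

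*Proof.* The point $y$ is interior to tangent halfspaces of mass arbitrarily close to $h(y)$. This gives the upper bound.

For the lower bound, let $h(y)>0$. Nearly optimal halfspaces through $y_n$ converge, along subsequences, to halfspaces $J$ through $y$. It suffices to show that $\rho(\operatorname{int}J)\ge h(y)$, and for this we may take $\tau\le0$. If $J$ is tangent, use (16).

Otherwise its normal has $w_d\le0$, or else $k<m$ and $w_1\le0$. In the first case $\rho(\operatorname{int}J)=\infty$, by integration in $v$, or in $\eta$ when $k\tau=-2$. In the second case translation by $-e_1$ maps $J$ into itself and multiplies $\rho$ by $e$. The mass of $\operatorname{int}J$ is positive, so it is again infinite. $\Box$

#### 4.1.4 Proof of Theorem 2.4

For a spherical random vector $X$, the depth of $x$ is $\Pr(X_1\ge\|x\|)$. Let $C_t$ be $\sqrt{ta_t}$ times an isometry onto $\theta^\perp$, where $a_t=o(t)$. Then
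$$\|t\theta+A_t(z,v)\|=t+a_t\left(v+\tfrac12\|z\|^2+o(1)\right).$$
So the standard Gaussian law gives (2). The density proportional to $(1-\|x\|^2)^{\beta-m/2-1}$ on the unit ball gives (3) with $k=m$ and $\tau=-1/\beta$, for $\beta>m/2$. The uniform law on the sphere gives $\beta=m/2$.

For the remaining types, fix $k<m$, $\beta>0$ with $\beta\ge k/2$, and $b\in\{0,1\}$. Put $\ell(s)=\sqrt{\log(1/s)}$. Let $(Z,W)$ be uniform on the unit ball of $\mathbb R^{m-k}\times\mathbb R^k$, and let
$$\Pr(U\le s\mid Z,W)=s^{\beta-k/2}\exp\{-\ell(s)(2+q(Z))\},\qquad0<s\le1.$$
Let $\mathbb P_0$ be the law of $(Z,\ W,\ -b-\frac12\|W\|^2-U)$.

Fix $(Z^0,W^0)$ in the open unit ball. For $\delta\downarrow0$, introduce coordinates $(\zeta,\eta,v)$ by
$$Z_i=Z^0_i+\frac{\zeta_i}{\sqrt{\ell(\delta)}}\quad(i\ge2),\qquad q(Z)=q(Z^0)+\frac{q(\zeta)}{\ell(\delta)},$$
$$W=W^0+\sqrt{\delta/\beta}\,\eta,\qquad U=\delta\left(1-\frac{v+\frac12\|\eta\|^2}\beta\right).$$
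The quadratic terms cancel, so this is a vertical affine change of coordinates. Its linear part tends to $0$.

Up to a factor that does not depend on $z$ or $s$, the mass of $dz\times\{U\le\delta s\}$ under $\mathbb P_0$ is
$$s^{\beta-k/2}\exp\left\{-q(\zeta)+(\ell(\delta)-\ell(\delta s))(2+q(Z))\right\}dz,$$
for $z$ in the rescaled ball. This converges to $s^{\beta-k/2}e^{-q(\zeta)}dz$, which describes a multiple of the Weibull measure with $\tau=-1/\beta$.

On the part of the support inside a fixed tangent halfspace, we have
$$U/\delta+\|\eta\|^2\le C(1+\|\zeta\|)\le C'\ell(\delta),\qquad\zeta_1\ge-C\Big(1+\sum_{i\ge2}|\zeta_i|\Big).$$
So $\ell(\delta)-\ell(U)$ is bounded above there. The mass over $d\zeta$ is then at most $C''(1+\|\zeta\|)^\beta e^{-q(\zeta)}d\zeta$, which is integrable on this region. By dominated convergence and Lemma 4.3, the rescaled depth of $\mathbb P_0$ converges locally uniformly to (3).

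Let $\mathbb P$ be the image of $\mathbb P_0$ under $\pi^{-1}$. The map $\pi$ preserves traces of halfspaces. Hence $HD(x,\mathbb P)=HD(\pi(x),\mathbb P_0)$ for $x_d>0$, and the depth is $0$ for $x_d\le0$. Define $A_t$ from the above coordinates through (7).

- If $b=1$, then $\lambda_t\to0$, and the limit is (3) with $\tau=-1/\beta$.
- If $b=0$ and $k=0$, then $\lambda_t(y)=v/\beta$, and the limit is (4) with $\tau=1/\beta$.

In both cases $\|C_t\|=o(t)$. The rays through the points $(Z^0,W^0,1)$ form an open set. $\Box$

### 4.2 Proofs of the sample results

**Proof of Theorem 3.1.** Let $\mu_n=\mathbb P_n(t_n\theta+A_{t_n}\cdot)/HD(t_n\theta,\mathbb P)$. For a Borel set $Q$, the variable $\mu_n(Q)$ has mean $\rho_{t_n}(Q)$ and variance at most $\rho_{t_n}(Q)/(nHD(t_n\theta,\mathbb P))$.

By Theorem 2.3, $\mu_n(Q)\to\rho(Q)$ in probability when $Q$ is a tangent halfspace, or a compact box in $O$ with $\rho$-null boundary. Every subsequence has a further subsequence along which this holds almost surely for countable dense families of such boxes and halfspaces. Along it, Lemma 4.3 gives uniform convergence on $K$. $\Box$

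**Proof of Corollary 3.2.** Take $t_n=R(\log(1/p_n))$, so that $HD(t_n\theta,\mathbb P)\sim p_n$. Theorem 3.1 and quasi-concavity along the ray give
$$R_n(e^{-r}p_n)=t_n+a_{t_n}\left(\phi_\tau(r)+o_P(1)\right)$$
for each $r$. Taking $r=0,-\log2,-\log4$ shows that the ratio tends to $2^\tau$ in probability. $\Box$

## 5 Conclusion

Along almost every ray, the nondegenerate local limits of halfspace depth fall into the three classical types, with explicit transversal shapes. When such a limit exists, it determines the rescaled measure in the window and is recovered by the empirical depth within the data hull. A remaining problem is to describe the limits in windows that are local in some transversal directions and wide in others.

## Appendix: Two classical results

**(A1) Univariate limits** (de Haan and Ferreira, 2006, Theorem B.2.1 and Lemma 1.2.9). Let $R$ be positive and nondecreasing, and let $a(s)>0$. Suppose that $(R(s+r)-R(s))/a(s)$ converges for every real $r$, as $s\to\infty$, to a nonconstant function of $r$. Then the limit is a positive multiple of $\phi_\tau(r)$ for some $\tau\in\mathbb R$. If the multiple is $1$, then $a(s)/R(s)\to\tau_+$.

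**(A2) Centrepoints** (Rado, 1946). Every finite measure $\mu$ on $\mathbb R^d$ has a point of depth at least $\mu(\mathbb R^d)/(d+1)$. Applying this to the restrictions of $\mu$ to compact convex subsets of a nonempty convex Borel set $Q$ gives
$$\mu(Q)\le(d+1)\sup_{y\in Q}HD(y,\mu).$$
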